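# Approximating the Shapley Value of Convex Games without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Error guarantees for black-box Shapley value estimators usually hold in expectation or with high probability. We ask when they can hold with certainty. For convex and concave games, we give a deterministic polynomial-time approximation scheme. It averages marginal contributions over one explicit list of $n^{\tilde O(1/\varepsilon^4)}$ player orders. For every such game with values in $[-1,1]$, the squared errors of all $n$ players sum to at most $\varepsilon^2$, and the estimate lies in the core. If the absolute errors must sum to at most a small constant, a quasi-polynomial budget is both sufficient and necessary: the optimal budget lies between $\exp(\tilde\Omega(\log^2 n))$ and $\exp(\tilde O(\log^3 n))$. An exponential budget is necessary if a relative guarantee is required for each player, or if convexity is weakened to monotonicity and superadditivity. All lower bounds hold for adaptive algorithms.

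## 1 Introduction

A cooperative game assigns a worth $\nu(S)$ to each coalition $S$ of players. The Shapley value divides the worth of the grand coalition by paying each player its expected marginal contribution in a uniformly random order of arrival. It is a standard rule for sharing costs and for attributing the behavior of a model to features or data.

Exact computation takes exponentially many evaluations of $\nu$, so one approximates under a budget. Kolpaczki et al. (2024) study this problem and propose the sampling algorithms SVARM and Stratified SVARM. They close by asking whether monotonicity or submodularity affects the approximation quality of their algorithms.

We study this question for all algorithms, under the strongest kind of guarantee: an error bound that never fails. Such a bound matters when an allocation must be reproduced or audited. The natural candidates are convex (supermodular) and concave (submodular) games. They include coverage, entropy and matroid rank games. They also include two of the three synthetic benchmarks of Kolpaczki et al., the Airport game and nonnegative sums of unanimity games.

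Fixing the random seed of a sampler does not solve the problem, because a single list of evaluations must then be good for all games of the class at once. Whether a short list of this kind exists turns out to depend on how the error is measured.

**Contribution.** We present *CodeShap*, a deterministic and non-adaptive algorithm, together with lower bounds for all deterministic algorithms. For any fixed, sufficiently small error tolerance, the required budgets are as follows.

| Error criterion | Convex or concave games | Monotone superadditive games |
|---|---|---|
| Sum of squared errors | $n^{O(1)}$ | $2^{\Theta(n)}$ |
| Sum of absolute errors | between $e^{\Omega(\log^2 n/\log\log n)}$ and $e^{O(\log^3 n\,\log\log n)}$ | $2^{\Theta(n)}$ |
| Relative error of each player | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

To our knowledge, CodeShap is the first deterministic approximation scheme for the Shapley value of general convex games. Sampling meets all three criteria on monotone convex games with a polynomial budget. On this class, randomness is therefore dispensable for the squared error, and it gives a superpolynomial advantage under the other two criteria.

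## 2 Related Work

Randomized estimators include permutation sampling (Castro et al., 2009), SVARM (Kolpaczki et al., 2024), Leverage SHAP (Musco and Witter, 2025) and Adalina (Li et al., 2026). Liben-Nowell et al. (2012) give a fully polynomial randomized scheme with relative error for monotone convex games, and they rule out a deterministic scheme of the same quality. Bachrach et al. (2010) prove query lower bounds for power indices of simple games. Our Theorem 3 is an elementary adversary argument in this tradition.

Known deterministic guarantees use other kinds of structure. Uribarri and Matakos (2026) determine the cost of exact values when the interaction order is bounded. Wu, Guo et al. (2026) derive intervals for coverage games and bounds for games with diminishing returns from a few averaged marginal contributions. Boetius et al. (2026) certify Shapley values of neural networks. A list of orders is accurate on unanimity games when its reversal is approximately min-wise independent (Broder et al., 2000), which handles nonnegative sums of such games.

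In submodular optimization, Buchbinder and Feldman (2025) avoid sampling by changing the continuous relaxation. Closest in spirit to our upper bound is the work on universal sets by Chekuri et al. (2026) and Adamczyk et al. (2026). It concerns small fixed families that contain an approximate maximizer of every nonnegative submodular function. We claim no priority for the idea that one small family can serve all submodular functions. Our task requires two-sided control of the entire vector of average marginal contributions.

Our algorithm uses the Gaussian comparison inequality (Slepian, 1962; Müller and Scarsini, 2000) and set systems with small intersections, as in Nisan and Wigderson (1994). It also uses the view of the Shapley value as the Steiner point of the core (see Pechersky, 2015). Mitchell et al. (2022) obtain orders by sorting the coordinates of points on a sphere. Our main lower bound imitates the approximate submodularity of Kolmogorov complexity (Hammer et al., 2000). Balcan and Harvey (2018) construct matroids with low rank on well-separated sets, whereas we must handle arbitrary families of sets.

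## 3 Problem Statement

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. A game is a function $\nu:2^{\mathcal N}\to\mathbb R$ with $\nu(\emptyset)=0$. Put $M=\max_S|\nu(S)|$. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $x_+$ for $\max\{x,0\}$. Logarithms are natural unless a base is shown. For distinct $i,j\notin S$, let

$$\Delta_i\nu(S)=\nu(S+i)-\nu(S),\qquad \Delta_{ij}\nu(S)=\Delta_i\nu(S+j)-\Delta_i\nu(S).$$

The game is *monotone* if all $\Delta_i\nu\ge0$, *concave* if all $\Delta_{ij}\nu\le0$, and *convex* if $-\nu$ is concave.

For an order $\pi$ of the players, the *marginal vector* $m^\pi$ has entries $m_i^\pi=\Delta_i\nu(S)$, where $S$ is the set of predecessors of $i$. The Shapley value is

$$\phi=\phi(\nu)=\frac1{n!}\sum_\pi m^\pi .$$

Let $b_i=\max_\pi|m_i^\pi|\le2M$. A game has *redundancy at most* $\Lambda$ if $\sum_i b_i\le\Lambda M$. This always holds with $\Lambda=2n$. For a monotone concave game, it says that $\sum_i\nu(\{i\})\le\Lambda\,\nu(\mathcal N)$.

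An algorithm with budget $T$ evaluates $\nu$ on at most $T$ coalitions, possibly adaptively, and returns $\hat\phi\in\mathbb R^n$. We consider three criteria:

- **Squared error:** $\|\hat\phi-\phi\|_2^2\le\varepsilon^2M^2$. The mean squared error over the players is then at most $\varepsilon^2M^2/n$.
- **Absolute error:** $\|\hat\phi-\phi\|_1\le\varepsilon M$. The total payoff of every coalition is then correct up to $\varepsilon M$.
- **Relative error:** $\phi_i/R\le\hat\phi_i\le R\phi_i$ for all $i$. Here the game is monotone and $R>1$ is a given factor.

## 4 CodeShap

Sorting $n$ independent Gaussian scores gives a uniformly random order. Adding a common random shift to the scores makes them positively correlated, but leaves the order unchanged. For submodular functions of the scores, Slepian's inequality places every Gaussian vector with small nonnegative correlations between these two cases. Such a vector can be generated from only $O(\log n)$ independent Gaussians, and we enumerate those on a grid.

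Two difficulties remain. Marginal contributions are not submodular functions of the scores. Moreover, a polynomial budget requires a grid whose mesh does not shrink with $n$, so rounding reorders many players. We overcome both using the convexity of the Lovász extension.

The algorithm has one parameter $\alpha\in(0,\frac12]$, with $1/\alpha$ an integer. For a standard normal $\gamma$ and $j\in\mathbb Z$, let

$$\rho(j)=\mathbb E\big(1-|\gamma/\alpha-j|\big)_+ .$$

This is the law of $\gamma/\alpha$ after unbiased rounding to a neighboring integer.

> **Algorithm 1: CodeShap**
>
> **Input:** $\mathcal N$, $\alpha$
>
> 1. Set $q=6/\alpha$, $s=\lceil\log_2n\rceil/\alpha$ and $r=qs$.
> 2. Greedily choose words $c_1,\dots,c_n\in[q]^s$, any two of which agree in at most $\alpha s$ positions.
> 3. Let $U=\{z\in\mathbb Z^{[s]\times[q]}:\|z\|_1\le r/\alpha^2\}$.
> 4. Compute a rational probability vector $(\lambda_z)_{z\in U}$ with $\sum_{z\in U}\big|\lambda_z-\prod_{l,a}\rho(z_{l,a})\big|\le2\alpha$.
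> 5. For each $z\in U$, give player $i$ the score $\sum_{l=1}^s z_{l,c_i(l)}$. Let $\pi_z$ list the players by decreasing score, breaking ties by index.
>
> **Output:** $\hat\phi=\sum_{z\in U}\lambda_z\,m^{\pi_z}$

The orders and weights do not depend on the game. Hence $\hat\phi$ is linear in $\nu$, sums to $\nu(\mathcal N)$, pays null players zero, and is exact on additive games. It lies in the core of a convex game, because every marginal vector does (Shapley, 1971). The same holds for the cost core of a concave game.

**Theoretical analysis.** The proofs are in Appendix A. All implicit constants are absolute.

**Theorem 1.** *CodeShap is deterministic, and its budget and running time are $n^{O(\alpha^{-2}\log(1/\alpha))}$. There is an absolute constant $C$ such that, for every convex or concave game and every $\tau\ge1$,*

$$\sum_{i\in\mathcal N}\Big(|\hat\phi_i-\phi_i|-4e^{-\tau^2/4}\,b_i\Big)_+\le C\tau\sqrt\alpha\,M .$$

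The parameter $\tau$ appears only in the analysis. Choosing it independently of $n$ gives the approximation scheme.

**Corollary 1.** *For $\varepsilon\in(0,\frac12]$ and a suitable $\alpha$, CodeShap achieves $\|\hat\phi-\phi\|_2^2\le\varepsilon^2M^2$ on every convex or concave game, with budget and running time*

$$n^{O(\varepsilon^{-4}\log^3(1/\varepsilon))}.$$

A larger $\tau$ controls the absolute error.

**Corollary 2.** *Let $\varepsilon\in(0,\frac12]$, $\Lambda\ge2$ and $H=\log(\Lambda/\varepsilon)$. For a suitable $\alpha$, CodeShap achieves $\|\hat\phi-\phi\|_1\le\varepsilon M$ on every convex or concave game of redundancy at most $\Lambda$, with budget and running time*

$$n^{O(\varepsilon^{-4}H^2\log(H/\varepsilon))}.$$

*For fixed $\varepsilon$, this is polynomial when $\Lambda$ is bounded, and it is $\exp(O(\log^3n\,\log\log n))$ when $\Lambda=2n$.*

Linearity also gives a guarantee for arbitrary games. Put $W_{ij}=\max_S(\Delta_{ij}\nu(S))_+$. The game $S\mapsto\sum_{\{i,j\}\subseteq S}W_{ij}$ is convex, and subtracting it from $\nu$ leaves a concave game. So Corollary 1 holds for every game once $M$ is replaced by $M+2\sum_{i<j}W_{ij}$.

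## 5 Lower Bounds

Permutation sampling achieves expected absolute error $\varepsilon M$ on convex and concave games with $O(n^2/\varepsilon^2)$ evaluations, since their marginal vectors have norm at most $3M$ (Lemma 1). We show that no deterministic algorithm achieves this with a polynomial budget.

A coalition that a deterministic algorithm evaluates has a short description, namely its position in the list of queries. A typical coalition has none. Description length is close enough to submodular that a concave game can reward long descriptions and remain concave. This changes the Shapley value without changing any answer that the algorithm sees.

**Theoretical analysis.** The proofs are in Appendix B.

**Theorem 2.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ be an integer, let $n\ge k^2$ be even, and put*

$$\nu_0(S)=1-\big(1-|S|/k\big)_+^2 .$$

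*For every family $\mathcal Q$ of at most $n^{k/20}$ coalitions, there is a monotone concave game $\nu_1$ with $\nu_1(\mathcal N)=1$ that agrees with $\nu_0$ on $\mathcal Q$ and satisfies*

$$\|\phi(\nu_1)-\phi(\nu_0)\|_1\ge c\,\min\Big\{1,\sqrt{\tfrac{\log n}{k\log k}}\Big\}.$$

The game $\nu_0$ is fixed before $\mathcal Q$. So no short list of its values, however it is found, certifies its Shapley value among concave games.

**Corollary 3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, both for monotone concave games and for monotone convex games.*

*(a) If $\varepsilon^{-5}\le\Lambda\le n$, a deterministic algorithm with absolute error at most $\varepsilon M$ on games of redundancy at most $\Lambda$ needs budget*

$$\exp\Big(\Omega\Big(\frac{\log^2\Lambda}{\varepsilon^2\log(\varepsilon^{-1}\log\Lambda)}\Big)\Big).$$

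*(b) If $n\ge\varepsilon^{-2}$, a deterministic algorithm with squared error at most $\varepsilon^2M^2$ needs budget $\exp(\Omega(\varepsilon^{-2/3}))$.*

Part (a) with $\Lambda=n$ is the quasi-polynomial lower bound. Part (b) shows that the scheme of Corollary 1 cannot be made fully polynomial. The last theorem completes the table in Section 1.

**Theorem 3.** *Consider a deterministic algorithm with budget $T$, and suppose that $\omega:=2(1+\log(T+1))/(n-1)<\frac12$.*

*(a) On some monotone superadditive game with values in $\{0,1\}$, it errs by at least $\frac12-\omega$ for some player.*

*(b) If it achieves the relative factor $R$ on all monotone convex games, or on all monotone concave games, then $R^2\ge(1-\omega)/\omega$.*

## 6 Conclusion

Convexity or concavity of the value function allows all Shapley values to be approximated in squared error, with certainty and in polynomial time. Monotonicity and superadditivity do not. Within convex and concave games, the deterministic budget is polynomial, quasi-polynomial or exponential according to the error criterion.

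**Limitations and future work.** The exponents of CodeShap are large. We do not propose it as a practical replacement for sampling, and we report no experiments. For the absolute error, our bounds on the logarithm of the budget differ by a factor of about $\varepsilon^{-2}\log n$. For the squared error, we do not know whether the exponent of $n$ must depend on $\varepsilon$.

## Appendix A: CodeShap Analysis

**Notation:**

- $G$ is standard Gaussian in $\mathbb R^n$, and $g$ is standard Gaussian in $\mathbb R^{[s]\times[q]}$.
- $\hat g$ is obtained by rounding each coordinate of $g$, independently and without bias, to a neighboring multiple of $\alpha$. The coordinates of $\hat g/\alpha$ are independent with law $\rho$.
- $V$ is the linear map $(Vx)_i=s^{-1/2}\sum_lx_{l,c_i(l)}$, and $Z=V\hat g$.
- $\pi(y)$ lists the players by decreasing $y_i$, breaking ties by index. Thus $\pi(G)$ is uniform and $\pi(Z)=\pi_{\hat g/\alpha}$.
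- A function $h$ on $\mathbb R^n$ is *submodular* if $h(x\vee y)+h(x\wedge y)\le h(x)+h(y)$, with coordinatewise maximum and minimum.

**Assumption:** The game is concave. The convex case follows by negation.

### A.1 Construction and Budget

Let $d=\alpha s=\lceil\log_2n\rceil$. The fraction of words that agree with a given word in at least $d$ positions is at most

$$\binom sd q^{-d}\le(e/6)^d\le1/n .$$

So the greedy search in step 2 finds $n$ words. It examines at most $q^s\le2^r$ candidates for each. Consequently, $Vg$ has unit variances and off-diagonal covariances in $[0,\alpha]$.

Counting signs and absolute values gives

$$|U|\le2^r\binom{r/\alpha^2+r}{r}\le\big(2e(1+\alpha^{-2})\big)^r=n^{O(\alpha^{-2}\log(1/\alpha))}.$$

Each order costs $n$ evaluations.

Rounding never crosses zero, so $\mathbb E\|\hat g\|_1=\mathbb E\|g\|_1\le r$. By Markov's inequality, $\hat g/\alpha\in U$ with probability at least $1-\alpha$. For step 4, compute the one-dimensional Gaussian integrals $\rho(j)$, $|j|\le r/\alpha^2$, to a small constant multiple of the accuracy $\alpha/(r|U|)$. Then multiply and normalize. This takes time polynomial in $|U|$, which proves the first sentence of Theorem 1.

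### A.2 The Clipped Lovász Extension

Define $L(y)=\langle m^{\pi(y)},y\rangle$. The greedy theorem (Edmonds, 1970; Lovász, 1983) states that, for a concave game,

$$L(y)=\max_\pi\langle m^\pi,y\rangle,\tag{1}$$

and that every order along which $y$ is nonincreasing attains the maximum.

**Lemma 1.** *Every marginal vector satisfies $\|m^\pi\|_1\le3M$. The function $L$ is convex, submodular, and $3M$-Lipschitz in the maximum norm.*

*Proof.* Let $A=\{i:m_i^\pi>0\}$. By (1), $\langle m^\pi,\mathbf 1_A\rangle\le L(\mathbf 1_A)=\nu(A)$. Hence

$$\|m^\pi\|_1=2\langle m^\pi,\mathbf 1_A\rangle-\nu(\mathcal N)\le3M .$$

Convexity and the Lipschitz bound now follow from (1). For $t_0\le\min_iy_i$, summation by parts gives

$$L(y)=t_0\,\nu(\mathcal N)+\int_{t_0}^\infty\nu(\{i:y_i>t\})\,dt .$$

The upper level sets of $x\vee y$ and $x\wedge y$ are the unions and intersections of those of $x$ and $y$. So $L$ is submodular. ∎

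Fix $\tau\ge1$ and define

$$\chi(t)=\min\{1,(\tau+1-|t|)_+\},\qquad\psi(t)=\int_0^t\chi,\qquad h(y)=L(\psi(y)),$$

where $\psi$ acts on each coordinate. The function $\psi$ is bounded and nondecreasing, and its derivative is $1$-Lipschitz. Therefore $h$ is bounded, Lipschitz and submodular, and

$$h(y)=\langle m^{\pi(y)},\psi(y)\rangle .\tag{2}$$

The next lemma permits arbitrary dependence between the coordinates of the noise. It is the reason why the mesh can be independent of $n$.

**Lemma 2.** *Let $X$ be a random vector that is measurable with respect to a $\sigma$-field $\mathcal F$. Let $Y$ satisfy $\mathbb E[Y_i\mid\mathcal F]=0$ and $\mathbb E[Y_i^2\mid\mathcal F]\le\eta$ for all $i$. Then*

$$\mathbb E\,h(X+Y)\ge\mathbb E\,h(X)-\tfrac32\eta M .$$

*Proof.* Since $L$ is convex, Jensen's inequality gives

$$\mathbb E[h(X+Y)\mid\mathcal F]\ge L\big(\mathbb E[\psi(X+Y)\mid\mathcal F]\big).$$

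By Taylor's theorem, coordinate $i$ of the argument on the right is within $\eta/2$ of $\psi(X_i)$. Apply the Lipschitz bound of Lemma 1. ∎

**Lemma 3.** *For $x\in\mathbb R^n$, $y\in[-1,1]^n$ and $\kappa\in[\frac12,2]$,*

$$|h(\kappa x+y)-h(x+y)|\le18\tau|\kappa-1|M .$$

*Proof.* The derivative of $\psi(\kappa x_i+y_i)$ in $\kappa$ is $x_i\chi(\kappa x_i+y_i)$. It vanishes unless $|x_i|\le2(\tau+2)\le6\tau$, so its absolute value is at most $6\tau$. Apply Lemma 1. ∎

### A.3 Comparison with Independent Scores

We use the following form of Slepian's inequality (Müller and Scarsini, 2000) and recall its short proof.

**Lemma 4.** *Let $f$ be bounded, Lipschitz and submodular. Let $X$ and $Y$ be centered Gaussian vectors with equal variances and $\operatorname{Cov}(X_i,X_j)\le\operatorname{Cov}(Y_i,Y_j)$ for all $i\neq j$. Then $\mathbb Ef(X)\ge\mathbb Ef(Y)$.*

*Proof.* Convolution with a narrow Gaussian preserves submodularity and approximates $f$ uniformly. So we may assume that $f$ is smooth, has bounded derivatives, and satisfies $\partial_i\partial_jf\le0$ for $i\ne j$. Take $X$ and $Y$ independent and put $X^t=\sqrt{1-t}\,X+\sqrt t\,Y$. Gaussian integration by parts gives

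$$\frac d{dt}\mathbb Ef(X^t)=\frac12\sum_{i\ne j}\big(\operatorname{Cov}(Y_i,Y_j)-\operatorname{Cov}(X_i,X_j)\big)\,\mathbb E\,\partial_i\partial_jf(X^t)\le0 .\qquad∎$$

The vector $\hat g$ is a Gaussian plus centered noise. We also need to turn it back into a Gaussian by adding further centered noise.

**Lemma 5.** *Let $\kappa^2=1+\pi\alpha^2/2$. There is a vector $\tilde g\sim N(0,\kappa^2I)$ whose coordinates, conditionally on $(g,\hat g)$, are independent with mean vector $\hat g$ and variances at most $2\alpha^2$. Moreover, $\mathbb P(|Z_i|>\tau)\le2e^{-\tau^2/4}$ for every $i$.*

*Proof.* Given $(g,\hat g)$, draw independent signs $\zeta_j\in\{-1,1\}$ with means $(\hat g_j-g_j)/\alpha\in[-1,1]$. Given $g$ alone, these signs are independent and have mean zero. Hence they are uniform and independent of $g$.

Let $\gamma_j$ be fresh independent standard normals, and put

$$\tilde g_j=g_j+\alpha\sqrt{\pi/2}\;\zeta_j|\gamma_j| .$$

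The vector $(\zeta_j|\gamma_j|)_j$ is standard Gaussian and independent of $g$, so $\tilde g$ has the stated law. The conditional moments follow from $\mathbb E|\gamma_j|=\sqrt{2/\pi}$ and $\mathbb E\gamma_j^2=1$.

Finally, $\kappa^2\le2$, so Jensen's inequality gives $\mathbb Ee^{tZ_i}\le\mathbb Ee^{t(V\tilde g)_i}\le e^{t^2}$ for all real $t$. Take $t=\pm\tau/2$ and apply Markov's inequality. ∎

Define $\Gamma(y)=\mathbb E\,h(G+y)$ and $\hat\Gamma(y)=\mathbb E\,h(Z+y)$.

**Lemma 6.** *For all $y\in[-1,1]^n$, we have $|\hat\Gamma(y)-\Gamma(y)|=O(\alpha\tau M)$.*

*Proof.* Conditionally on $g$, each coordinate of $V(\hat g-g)$ is centered with variance at most $\alpha^2/4$. Let $\xi$ be a standard normal independent of $G$. Then

$$
\begin{aligned}
\hat\Gamma(y)&\ge\mathbb E\,h(Vg+y)-O(\alpha M)&&\text{(Lemma 2)}\\
&\ge\mathbb E\,h\big(\sqrt{1-\alpha}\,G+\sqrt\alpha\,\xi\mathbf 1+y\big)-O(\alpha M)&&\text{(Lemma 4; covariances are at most }\alpha)\\
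&\ge\mathbb E\,h\big(\sqrt{1-\alpha}\,G+y\big)-O(\alpha M)&&\text{(Lemma 2)}\\
&\ge\Gamma(y)-O(\alpha\tau M)&&\text{(Lemma 3).}
\end{aligned}
$$

Conditionally on $(g,\hat g)$, each coordinate of $V\tilde g-Z$ is centered with variance at most $2\alpha^2$. Therefore

$$
\begin{aligned}
\hat\Gamma(y)&\le\mathbb E\,h(V\tilde g+y)+O(\alpha M)&&\text{(Lemma 2)}\\
&\le\mathbb E\,h(\kappa G+y)+O(\alpha M)&&\text{(Lemma 4; covariances are nonnegative)}\\
&\le\Gamma(y)+O(\alpha\tau M)&&\text{(Lemma 3).}\qquad∎
\end{aligned}
$$

### A.4 From Function Values to Marginal Contributions

Define the clipped averages

$$a_i=\mathbb E\big[m_i^{\pi(G)}\chi(G_i)\big],\qquad\hat a_i=\mathbb E\big[m_i^{\pi(Z)}\chi(Z_i)\big].$$

**Lemma 7.** $\|\hat a-a\|_1=O(\tau\sqrt\alpha\,M)$.

*Proof.* Fix $A\subseteq\mathcal N$ and $v\in\{\mathbf 1_A,-\mathbf 1_A\}$, and let $\delta=\sqrt\alpha$.

By (2), $\partial_ih(y)=m_i^{\pi(y)}\chi(y_i)$ whenever the coordinates of $y$ are distinct. Since $h$ is Lipschitz, its Gaussian convolution $\Gamma$ is smooth, with

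$$\partial_i\Gamma(y)=\mathbb E\big[m_i^{\pi(G+y)}\chi(G_i+y_i)\big],\qquad\partial_i^2\Gamma(y)=\mathbb E\big[G_i\,m_i^{\pi(G+y)}\chi(G_i+y_i)\big].$$

The second formula follows by differentiating the Gaussian density. In particular, $\nabla\Gamma(0)=a$.

The mixed derivatives of $\Gamma$ are nonpositive by submodularity, and $v_iv_j\ge0$. For $y\in[-1,1]^n$, the factor $\chi(G_i+y_i)$ vanishes unless $|G_i|\le\tau+2$. Thus

$$v^\top\nabla^2\Gamma(y)\,v\le\sum_{i\in A}\partial_i^2\Gamma(y)\le3(\tau+2)M\le9\tau M,$$

and Taylor's theorem yields

$$\Gamma(\delta v)-\Gamma(0)\le\delta\langle a,v\rangle+\tfrac92\delta^2\tau M .\tag{3}$$

On the other hand, (1), (2) and Lemma 1 give

$$h(Z+\delta v)-h(Z)\ge\big\langle m^{\pi(Z)},\psi(Z+\delta v)-\psi(Z)\big\rangle\ge\delta\sum_im_i^{\pi(Z)}\chi(Z_i)v_i-\tfrac32\delta^2M .$$

Taking expectations,

$$\hat\Gamma(\delta v)-\hat\Gamma(0)\ge\delta\langle\hat a,v\rangle-\tfrac32\delta^2M .\tag{4}$$

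By Lemma 6, the left sides of (3) and (4) differ by $O(\alpha\tau M)$. Dividing by $\delta$ gives $\langle\hat a-a,v\rangle\le O(\tau\sqrt\alpha\,M)$. Apply this with $v=\mathbf 1_A$ for $A=\{i:\hat a_i>a_i\}$, and with $v=-\mathbf 1_{\mathcal N\setminus A}$, and add the two bounds. ∎

### A.5 Error Bounds

**Proof of Theorem 1.** Let $\bar\phi=\mathbb E\,m^{\pi(Z)}$. The weights $\lambda$ are within $\ell_1$-distance $3\alpha$ of the law of $\hat g/\alpha$. So Lemma 1 gives $\|\hat\phi-\bar\phi\|_1\le9\alpha M$.

Recall that $\phi=\mathbb E\,m^{\pi(G)}$ and that $\chi=1$ on $[-\tau,\tau]$. By Lemma 5 and the Gaussian tail bound,

$$|\bar\phi_i-\hat a_i|+|a_i-\phi_i|\le b_i\big(\mathbb P(|Z_i|>\tau)+\mathbb P(|G_i|>\tau)\big)\le4e^{-\tau^2/4}b_i .$$

The sum in the theorem is therefore at most $\|\hat\phi-\bar\phi\|_1+\|\hat a-a\|_1$. Lemma 7 completes the proof. ∎

**Proof of Corollary 1.** Take $\tau=2\sqrt{\log(1/\alpha)}$. By Theorem 1, we can write $\hat\phi-\phi=x+y$ with

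$$\|x\|_1\le C\tau\sqrt\alpha\,M,\qquad|y_i|\le\min\{|\hat\phi_i-\phi_i|,\,8\alpha M\}.$$

Lemma 1 gives $\|y\|_1\le6M$, so $\|y\|_2^2\le48\alpha M^2$. Hence $\|\hat\phi-\phi\|_2=O(\sqrt{\alpha\log(1/\alpha)}\,M)$. Choose $\alpha$ as a sufficiently small constant multiple of $\varepsilon^2/\log(1/\varepsilon)$, rounding $1/\alpha$ up. ∎

**Proof of Corollary 2.** Take $\tau=2\sqrt{\log(\Lambda/\alpha)}$. Theorem 1 gives

$$\|\hat\phi-\phi\|_1\le C\tau\sqrt\alpha\,M+4\alpha M=O\big(\sqrt{\alpha\log(\Lambda/\alpha)}\,M\big).$$

Choose $\alpha$ as a sufficiently small constant multiple of $\varepsilon^2/H$, rounding $1/\alpha$ up. ∎

## Appendix B: Lower Bound Analysis

**Assumptions for B.1–B.3:** The integer $k$ is sufficiently large, $n\ge k^2$ is even, and $|\mathcal Q|\le n^{k/20}$. We write $\mathcal S$ for the family of coalitions of size at most $k$.

### B.1 An Almost Submodular Description Length

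**Lemma 8.** *There is a function $K:\mathcal S\to[0,\infty)$ such that:*

1. $\sum_{S\in\mathcal S}e^{-K(S)}\le1$;
2. $K(S)\le\log(4|\mathcal Q|+4)$ *for* $S\in\mathcal Q\cap\mathcal S$;
3. $|\Delta_iK(S)|\le\log(4n)$ *for* $|S|\le k-1$;
4. $\Delta_{ij}K(S)\le\log(16k^2)$ *for* $|S|\le k-2$.

*Proof.* Let $P_0$ be the uniform distribution on $(\mathcal Q\cap\mathcal S)\cup\{\emptyset\}$. Consider the compact convex set of nonnegative functions $P$ on $\mathcal S$ with total mass at most one. Put $P^\uparrow(S)=\sum_{i\notin S}P(S+i)$ for $|S|<k$, and $P^\uparrow(S)=0$ for $|S|=k$. Define

$$(\Phi P)(S)=\frac14\left[P_0(S)+\frac{P^\uparrow(S)}k+\frac1n\sum_{i\in S}P(S-i)+\frac1k\sum_{\{i,j\}\subseteq S}\frac{P(S-i)P(S-j)}{P^\uparrow(S-i-j)}\right],$$

where the last sum runs over pairs of distinct players and $0/0=0$. Each fraction in that sum is at most its denominator, so $\Phi$ is continuous.

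Each of the four terms in brackets has total mass at most one. This is clear for the first and the third. For the second, $\sum_SP^\uparrow(S)=\sum_S|S|P(S)\le k$. For the fourth, group the fractions by $S'=S-i-j$. Each group sums to at most $P^\uparrow(S')$, so the bound for the second term applies.

By Brouwer's theorem, $\Phi$ has a fixed point $P$. The four terms give, in turn,

$$P(S)\ge\frac{P_0(S)}4,\qquad P(S)\ge\frac{P^\uparrow(S)}{4k}\ge\frac{P(S+i)}{4k},\qquad P(S+i)\ge\frac{P(S)}{4n},$$

$$P(S+i+j)\ge\frac{P(S+i)P(S+j)}{4k\,P^\uparrow(S)}\ge\frac{P(S+i)P(S+j)}{16k^2\,P(S)} .$$

Here $P$ is positive everywhere, by the first inequality at $\emptyset$ and by the third. Take $K=-\log P$. ∎

Fix a smooth nondecreasing function $\theta:\mathbb R\to[0,1]$ that equals $0$ up to $\frac1{10}$ and equals $1$ from $\frac15$ on. For $S\in\mathcal S$, put

$$D(S)=\theta\Big(\frac{K(S)}{k\log n}\Big).$$

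**Lemma 9.** *The function $D$ vanishes on $\mathcal Q\cap\mathcal S$. For $k/2\le t\le k$, it equals one on all but a fraction $n^{-k/20}$ of the coalitions of size $t$. Wherever the differences are defined,*

$$|\Delta_iD|=O(1/k),\qquad\Delta_{ij}D\le O\Big(\frac{\log k}{k\log n}+\frac1{k^2}\Big).$$

*Proof.* The first claim follows from property 2, since $\log(4n^{k/20}+4)\le\frac1{10}k\log n$.

By property 1, at most $n^{k/5}$ coalitions have $D(S)<1$. Since $\binom nt\ge(n/t)^t\ge n^{k/4}$, the second claim follows.

Let $x=K(S)/(k\log n)$ and $d_i=\Delta_iK(S)/(k\log n)$. Property 3 gives $|d_i|=O(1/k)$, which bounds $\Delta_iD$. Since $\theta$ is nondecreasing and Lipschitz, property 4 gives

$$D(S+i+j)\le\theta(x+d_i+d_j)+O\Big(\frac{\log k}{k\log n}\Big).$$

It remains to use

$$\theta(x+d_i+d_j)-\theta(x+d_i)-\theta(x+d_j)+\theta(x)\le\|\theta''\|_\infty|d_id_j| .\qquad∎$$

### B.2 The Perturbed Game

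Give half of the players the sign $\sigma_i=1$ and the others $\sigma_i=-1$. Write $\sigma(S)=\sum_{i\in S}\sigma_i$. Put

$$\delta=\min\Big\{1,\frac{\log n}{k\log k}\Big\},$$

so that $1/k\le\delta\le1$. Fix a smooth function $\beta:\mathbb R\to[0,1]$ that is supported on $[0.5,0.9]$ and equals one on $[0.6,0.8]$. Define

$$w(S)=\delta\,\beta\Big(\frac{|S|}k\Big)\Big(1+\tanh\frac{\sigma(S)}{k\sqrt\delta}\Big).$$

Let $u(S)=w(S)D(S)$ for $S\in\mathcal S$, and $u(S)=0$ otherwise.

**Lemma 10.** *For a sufficiently large absolute constant $B$, the game $\nu_1=\nu_0+u/B$ is monotone and concave. It agrees with $\nu_0$ on $\mathcal Q\cup\{\emptyset,\mathcal N\}$.*

*Proof.* Adding a player changes each of $|S|/k$ and $\sigma(S)/(k\sqrt\delta)$ by an amount that does not depend on $S$ and has absolute value at most $1/(k\sqrt\delta)$. The function $\beta(x)(1+\tanh y)$ has bounded first and second derivatives. Hence

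$$0\le w\le2\delta,\qquad|\Delta_iw|=O(1/k),\qquad|\Delta_{ij}w|=O(1/k^2).$$

For $|S|\le k-2$, the discrete product rule reads

$$\Delta_{ij}u(S)=w(S)\Delta_{ij}D(S)+\Delta_iw(S)\Delta_jD(S+i)+\Delta_jw(S)\Delta_iD(S+j)+\Delta_{ij}w(S)\,D(S+i+j).$$

By Lemma 9 and the choice of $\delta$, each term is at most $O(1/k^2)$. Choose $B$ so that their sum is at most $B/k^2$. In this range $\Delta_{ij}\nu_0(S)=-2/k^2$, so $\Delta_{ij}\nu_1(S)\le0$.

For $|S|\ge k-1$, we have $\Delta_{ij}u(S)=0$ and $\Delta_{ij}\nu_0(S)\le0$. Thus $\nu_1$ is concave.

By concavity, every marginal contribution of $i$ is at least $\nu_1(\mathcal N)-\nu_1(\mathcal N-i)=0$. So $\nu_1$ is monotone. Finally, $u$ vanishes on $\mathcal Q\cup\{\emptyset,\mathcal N\}$ by Lemma 9 and the support of $\beta$. ∎

### B.3 Separation of the Shapley Values

**Proof of Theorem 2.** By Lemma 10 and linearity, it suffices to show that $\sum_i\sigma_i\phi_i(u)=\Omega(\sqrt\delta)$.

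Let $S_t$ be a uniformly random coalition of size $t$. We collect the coefficient of each coalition in the Shapley value, as in the representation behind SVARM. Since $u(\emptyset)=u(\mathcal N)=0$,

$$\phi_i(u)=\sum_{t=1}^{n-1}\mathbb E\Big[u(S_t)\Big(\frac{\mathbf 1[i\in S_t]}t-\frac{\mathbf 1[i\notin S_t]}{n-t}\Big)\Big].$$

Using $\sigma(\mathcal N)=0$, we obtain

$$\sum_i\sigma_i\phi_i(u)=\sum_{0.5k\le t\le0.9k}\Big(\frac1t+\frac1{n-t}\Big)\,\mathbb E\big[u(S_t)\,\sigma(S_t)\big].\tag{5}$$

Fix $t$ in this range and write $X=\sigma(S_t)$. Then $\mathbb EX=0$ and $|X|\le k$. So Lemma 9 gives

$$\mathbb E[u(S_t)X]\ge\delta\,\beta(t/k)\,\mathbb E\Big[X\tanh\frac X{k\sqrt\delta}\Big]-2\delta k\,n^{-k/20}.\tag{6}$$

We have $\mathbb EX^2=t(n-t)/(n-1)\ge t/2$. We also have $\mathbb EX^4\le3t^2$, because the expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). By the Paley–Zygmund inequality, $|X|\ge\sqrt t/2\ge\sqrt k/3$ with probability at least $1/48$.

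The variable $X\tanh(X/(k\sqrt\delta))$ is always nonnegative. On the event just described, it is at least

$$\frac{\sqrt k}3\tanh\frac1{3\sqrt{k\delta}}\ge\frac1{18\sqrt\delta},$$

since $k\delta\ge1$ and $\tanh x\ge x/2$ on $[0,1]$. The first term on the right of (6) is thus at least $\beta(t/k)\sqrt\delta/864$.

Substitute this into (5). The sizes in $[0.6k,0.8k]$ contribute $\Omega(\sqrt\delta)$, and the other main terms are nonnegative. The error terms total $O(\delta k\,n^{-k/20})$, which is negligible compared with $\sqrt\delta$ for large $k$. ∎

### B.4 Consequences for Algorithms

We use two reductions.

- Adding null players preserves monotonicity, concavity, redundancy and the Shapley values of the original players.
- For monotone games with $\nu(\mathcal N)$ known, the dual game $S\mapsto\nu(\mathcal N)-\nu(\mathcal N\setminus S)$ exchanges concavity and convexity. It preserves monotonicity, $M$ and the set of marginal vectors, with orders reversed. Hence it preserves the Shapley value and the redundancy. One evaluation of it costs one evaluation of $\nu$.

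**Proof of Corollary 3.** Run the algorithm on $\nu_0$ and let $\mathcal Q$ be the family of its queries. If $\mathcal Q$ is small enough for Theorem 2, the algorithm makes the same queries and returns the same output on $\nu_1$. On one of the two games, its error is then at least half the distance between their Shapley values. Both games have $M=1$.

(a) Use $n'$ active players, where $n'$ is the largest even integer not exceeding $\Lambda$. Both games have redundancy at most $n'$. Put $\ell=\log n'$ and

$$k=\Big\lfloor\frac{c'\ell}{\varepsilon^2\log(\ell/\varepsilon)}\Big\rfloor,\qquad c'=\min\{1,c^2/16\}.$$

If $\varepsilon_0$ is small enough, then $k\ge k_0$, and $\Lambda\ge\varepsilon^{-5}$ ensures that $k^2\le n'$. Since $\log k\le2\log(\ell/\varepsilon)$, the distance in Theorem 2 is at least $c\min\{1,\varepsilon/\sqrt{2c'}\}>2\varepsilon$. So the budget must exceed $e^{k\ell/20}$.

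(b) Use $k^2$ active players, with $k$ even. The $\ell_1$-distance is at least $c\,k^{-1/2}$, so the Euclidean distance is at least $c\,k^{-3/2}$. This exceeds $2\varepsilon$ for a suitable $k=\Theta(\varepsilon^{-2/3})$, and then $k\ge k_0$ and $k^2\le n$. So the budget must exceed $k^{k/10}$. ∎

**Proof of Theorem 3.** Let $\mathcal N'=\mathcal N-n$ and $k=\lceil(n-1)/2\rceil$. For a monotone function $f:2^{\mathcal N'}\to\{0,1\}$ with $f(\emptyset)=0$ and $f(\mathcal N')=1$, define

$$\nu_f(S)=\mathbf 1[n\in S]\,f(S-n),\qquad\mu_f(S)=\nu_f(S)+\binom{|S-n|}2 .$$

The game $\nu_f$ is monotone and superadditive. The game $\mu_f$ is monotone and convex, because $\Delta_if\ge0$ and $\Delta_{ij}f\ge-1$. By Owen's (1972) formula, player $n$ has the same Shapley value in both games:

$$I(f)=\int_0^1\mathbb E\,f(A_p)\,dp,$$

where $A_p$ contains each player of $\mathcal N'$ independently with probability $p$.

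Let $f_0(S)=\mathbf 1[|S|\ge k]$. Run the algorithm on $\nu_{f_0}$ for part (a), or on $\mu_{f_0}$ for part (b). Let $\mathcal Q'$ consist of $\emptyset$, $\mathcal N'$ and the intersections of the queries with $\mathcal N'$. Define two monotone functions:

- $f^-(S)=1$ exactly when $S$ contains a member of $\mathcal Q'$ of size at least $k$;
- $f^+(S)=0$ exactly when $S$ is contained in a member of $\mathcal Q'$ of size less than $k$.

Both agree with $f_0$ on $\mathcal Q'$, so the algorithm returns the same output for both. Union bounds give

$$\mathbb Ef^-(A_p)\le(T+1)p^k,\qquad1-\mathbb Ef^+(A_p)\le(T+1)(1-p)^k .$$

Splitting the integral at $p=(T+1)^{-1/k}$ shows that

$$\int_0^1\min\{1,(T+1)p^k\}\,dp\le\frac{1+\log(T+1)}k\le\omega .$$

Thus $I(f^-)\le\omega$ and $I(f^+)\ge1-\omega$. A common estimate of these two numbers errs by at least $\frac12-\omega$ for one of them. It is within a factor $R$ of both only if $R^2\ge(1-\omega)/\omega$. The concave case of (b) follows by duality. ∎
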